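# Exact Bayes regret in high-dimensional generalised linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner chooses its own training data, so the exact asymptotic theory of high-dimensional Bayesian learning, which assumes independent samples, does not apply to it. We remove this restriction for generalised linear bandits with $K$ Gaussian contexts per round, an i.i.d. prior, and a horizon proportional to the dimension. We prove a replica formula that holds under every adaptive policy, without conjugacy or log-concavity. It gives the limit of the optimal Bayes regret as the value of a deterministic control problem for one scalar overlap. We then ask when exploration is needed. The greedy policy is asymptotically optimal for linear rewards under every such prior, including sparse ones, and for logistic rewards of moderate signal strength. For probit rewards it is strictly suboptimal over long horizons.

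## 1 Introduction

A learner that acts on its own predictions must decide how much reward to give up for information. Generalised linear bandits are the standard model of this trade-off when rewards are binary or otherwise non-linear. Given a prior, the optimal policy solves a dynamic programme whose state is the entire posterior. This programme is intractable, and the theory mostly bounds regret up to constants or logarithms.

Such bounds say little when the number of rounds is comparable to the number $d$ of parameters. Every policy then has regret of order $d$, and only the constant separates good policies from bad ones. For independent samples, constants of this kind are given by replica formulas [11, 12]. Their proofs rely on independence, which a bandit policy destroys.

In this paper we answer three questions. (a) What replaces the replica formula when data are collected adaptively? (b) What is the smallest achievable regret? (c) When does acting greedily achieve it?

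Our starting point is an idea of Clarté, Loureiro, Krzakala and Zdeborová [1]. On a fresh input, the local fields of the teacher, the Bayes estimator and a second estimator are jointly Gaussian, and the Nishimori identity supplies the correlation between the two estimators. They use this to study calibration. We take the second estimator to be the bandit learner, and the Bayes estimator to be an observer who sees the same history and an additional noisy copy of the parameter. The resulting joint law survives the learner's choice of arm, and closes a first-order equation for the observer's free energy.

**Main contributions –**

- We prove a replica formula for adaptively collected data. It holds along the realised trajectory of any policy and allows first-order phase transitions (Theorem 3.2).
- We determine the optimal Bayes regret up to $o(d)$. It is approached by policies that use the history only through the posterior mean (Theorem 3.3).
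- We give a condition, independent of the prior, under which the greedy policy is optimal (Theorem 3.4). For linear rewards this gives explicit formulas for the optimal regret and for Thompson sampling.
- We show that logit and probit rewards behave differently, and that the greedy policy can be worse than optimal by an arbitrarily large factor (Section 4).

**Related work –**

**Regret bounds:** Generalised linear, logistic and sparse bandits are studied in [2, 3, 4], and the data-poor linear regime in [5]. Diverse contexts are known to make greedy policies rate-optimal or nearly so [6, 7, 8]. These results do not identify the constant in our regime. Our control problem resembles the fixed-dimension programme of Graves and Lai [9]. Our condition for greedy optimality compares information with regret, as in [10], and its proof is a simulation argument in the spirit of [8].

**Exact asymptotics:** For independent samples, the replica formula was proved by Barbier et al. [11] for generalised linear models and by Reeves and Pfister [12] for linear ones. From [12] we take the use of a conditional central limit theorem to add one sample at a time. The Hamilton–Jacobi approach to inference is due to Mourrat [13], and our uniqueness argument is the classical one [14, §3.3.3]. Lemma B.2 is a variant of pinning [15] in which the bandit's own observations do the pinning.

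**Adaptivity & exact asymptotics:** Seung, Opper and Sompolinsky [16] analysed sequential queries by a non-rigorous replica calculation, a precursor of Theorem 3.2; see also [17]. Sharp results exist for empirical risk minimisation after one selection step [18, 19], and selection schedules for online learners are studied in [20]. The closest work is that of Singhvi, Zou and Bhattacharjee [21], on exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. We claim no novelty for the conjugate case of a Gaussian prior with linear Gaussian rewards. To our knowledge, the optimal regret in this regime was unknown for non-Gaussian priors and for non-linear reward models.

**Notation –** $G,G_1,G_2,\dots$ are standard Gaussians, independent of everything else. We write $M_K=\max_{k\le K}G_k$ and $m_K=\mathbb EM_K$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$.

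## 2 Setting

**The data model –** Fix $K\ge1$ and $\alpha>0$, and let $T=\lceil\alpha d\rceil$. The parameter $w\in\mathbb R^d$ has i.i.d. entries with law $P_w$. In round $t=0,\dots,T-1$ the learner sees fresh independent contexts $x_{t,1},\dots,x_{t,K}\sim\mathcal N(0,I_d/d)$ and picks an arm $A_t$. With $x_t=x_{t,A_t}$, it observes $y_t\sim p(\cdot\mid w\cdot x_t)$. For a mean reward function $\mu$, the Bayes regret is

$$\mathrm{Reg}_d=\mathbb E\sum_{t<T}\Big[\max_k\mu(w\cdot x_{t,k})-\mu(w\cdot x_t)\Big].$$

We assume the following throughout.

- **(A1)** $P_w$ has finite moments of all orders, $\mathbb Ew_1^2=1$, and $P_w$ is not a point mass. The function $\mu$ is Lipschitz.
- **(A2)** $p(y|u)$ is a density with respect to a σ-finite measure $dy$ and is $C^1$ in $u$. For some constant $L$,
$$0<p\le L,\qquad\int\frac{(\partial_up)^2}{p}\,dy\le L,\qquad\int p(y|u)\log^2p(y|u')\,dy\le L(1+|u|+|u'|)^L.$$
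- **(A3)** If $y\sim p(\cdot|G)$, then $\mathbb E[G|y]$ is not almost surely zero.

Linear Gaussian, logistic and probit rewards satisfy (A2) and (A3).

**Considered policies –** Let $\mathcal F_t$ be the history before round $t$. A policy draws $A_t$ from any distribution determined by $\mathcal F_t$ and the current contexts. It may depend on $d$, $\alpha$ and the model. Define

$$\hat w_t=\mathbb E[w|\mathcal F_t],\qquad q_t=\min\{1,|\hat w_t|^2/d\},\qquad\zeta_{t,k}=\sqrt d\;e_t\cdot x_{t,k},$$

where $e_t=\hat w_t/|\hat w_t|$, or a fixed unit vector if $\hat w_t=0$. We call $q_t$ the *overlap* and $\zeta_{t,k}$ the *scores*. Given $\mathcal F_t$, the scores are i.i.d. standard Gaussians. The *greedy* policy plays the largest score. *Thompson sampling* plays the best arm for a fresh posterior sample.

**Regret and information –** A *rule* is a measurable map $\chi$ from $\mathbb R^K$ to distributions on $\{1,\dots,K\}$. We write $\zeta_\chi$ for the score it selects among $K$ i.i.d. standard Gaussians, and $\chi^{\rm g}$ for the greedy rule. For $v\in[0,1]$, let

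$$p_v(y|z)=\mathbb E\,p(y|z+\sqrt vG),\qquad j_v(z)=\int\frac{(\partial_zp_v)^2}{p_v}\,dy,\qquad\mu_v(z)=\mathbb E\,\mu(z+\sqrt vG).$$

The regret rate and the information rate of a rule used at overlap $q$ are

$$\Delta(q,\chi)=\mathbb E\max_k\mu(G_k)-\mathbb E\,\mu_{1-q}(\sqrt q\,\zeta_\chi),$$

$$J(q,\chi;r)=\mathbb E\,j_{1-r}\big(\sqrt q\,\zeta_\chi+\sqrt{r-q}\,G\big)\qquad(q\le r\le1).$$

The function $\Delta$ is bounded and nonnegative. We set $J=0$ for $r<q$, and $H(q,\chi;r)=\frac12\int_0^rJ(q,\chi;u)\,du$.

The prior enters through

$$\omega(s)=\mathbb E\Big[\mathbb E[w_1\mid sw_1+\sqrt sG]^2\Big],\qquad\psi(s)=\frac12\int_0^s\omega,\qquad\psi^*(r)=\sup_{s\ge0}\Big\{\frac{sr}2-\psi(s)\Big\}.$$

Here $1-\omega$ is the minimum mean squared error in a scalar Gaussian channel. Thus $\omega$ is continuous and nondecreasing, and $s/(1+s)\le\omega(s)<1$.

**Paths and plans –** A *path* is a measurable family $(q(a),\chi_a)_{a\in[0,\alpha]}$ of overlaps in $[0,1]$ and rules. Convergence of paths means convergence of $q$ in $L^1$ and weak convergence of $\chi$ in $L^2(da\otimes\mathcal N(0,I_K))$. A *plan* is a path with nondecreasing $q$. We write $\Delta_a,J_a,H_a$ for the quantities above at $(q(a),\chi_a)$, and define the *cost* and the *potential* by

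$$\mathcal R=\int_0^\alpha\Delta_a\,da,\qquad\mathcal P_a(r)=\int_0^aH_b(r)\,db-\psi^*(r).$$

The *trajectory* of a policy is the random path whose value at $a$ is $(q_t,\chi_t)$, where $t=\lfloor ad\rfloor$ and $\chi_t$ is the conditional law of $A_t$ given $\mathcal F_t$ and the scores. This definition does not restrict the policy, which may use the contexts in any way.

## 3 Technical theorems

Our first result describes the learner's uncertainty about the arm it has just chosen. It is an adaptive counterpart of [1, Lemma 3.1].

**Lemma 3.1 (Sample-wise predictions).** *Let $\hat p_t(\cdot|x_t)$ be the density of $y_t$ given $\mathcal F_t$ and $x_t$. For every sequence of policies,*

$$\frac1T\sum_{t<T}\mathbb E\int\big|\hat p_t(y|x_t)-p_{1-q_t}(y|\hat w_t\cdot x_t)\big|\,dy\longrightarrow0.$$

The second result says how the overlap evolves. Call a plan **self-consistent** if

$$q(a)\ \text{is the largest maximiser of }\mathcal P_a\text{ on }[0,1],\quad\text{for every }a\in[0,\alpha].\tag{1}$$

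A policy may randomise its long-run behaviour or change with $d$, so we state the result in terms of limit points. We place the problems for all $d$ on one probability space.

**Theorem 3.2 (Replica formula for adaptive data).** *For every sequence of policies:*

1. *$\mathrm{Reg}_d/d-\mathbb E\,\mathcal R(\text{trajectory})\to0$.*
2. *Every subsequence of dimensions has a further subsequence along which, almost surely, the trajectories are relatively compact and all their limit points are self-consistent plans.*

We call these limit points the *limit plans* of the policies. The cost is bounded and continuous. Hence, by Fatou's lemma, if every limit plan has cost in an interval $[c,C]$, then every limit point of $\mathrm{Reg}_d/d$ lies in $[c,C]$.

For $K=1$, condition (1) reduces to the replica formula of [11]. In general it has memory: the value $H_b(r)$ of an old observation depends on the overlap and the rule with which it was selected.

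For the third result, call a plan **feasible** if

$$\int_0^a\big[H_b(q(a))-H_b(r)\big]\,db\ \ge\ \psi^*(q(a))-\psi^*(r)\qquad\text{for all }a\le\alpha,\ 0\le r\le q(a).\tag{2}$$

In words, the information collected so far must favour the claimed overlap over every lower one. Self-consistent plans are feasible.

**Theorem 3.3 (Optimal regret).** *We have*

$$\lim_{d\to\infty}\ \inf_{\rm policies}\frac{\mathrm{Reg}_d}d=R^*(\alpha):=\inf\Big\{\int_0^\alpha\Delta(q(a),\chi_a)\,da:\ (q,\chi)\text{ is a feasible plan}\Big\}.$$

*The limit is approached by policies that choose $A_t$ using only $t$, $q_t$ and the $K$ scores.*

The last result gives a condition under which this control problem can be solved.

**Theorem 3.4 (Optimality of the greedy policy).** *Suppose that $\mu$ is nondecreasing and that*

$$J(q,\chi;r)\,\Delta(q,\chi^{\rm g})\le J(q,\chi^{\rm g};r)\,\Delta(q,\chi)\qquad\text{for all rules }\chi\text{ and all }q\le r.\tag{3}$$

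*Then the greedy policy satisfies $\mathrm{Reg}_d/d\to R^*(\alpha)$, for every $\alpha$ and every prior satisfying (A1).*

Condition (3) says that no rule buys more information per unit of regret than the greedy rule. Appendix A explains informally where (1) comes from. The proofs are in Appendix B.

## 4 Results for bandit problems

We now take $K\ge2$. The corollaries below are proved in Appendix C.

### 4.1 Linear rewards with a general prior

**Corollary 4.1.** *Let $y=u+\tau G$ with $\tau>0$, and $\mu(u)=u$. Let $q^\circ(a)$ be the largest maximiser of*

$$r\mapsto-\frac a2\log(\tau^2+1-r)-\psi^*(r).$$

*Under every sequence of policies, $a\mapsto q_{\lfloor ad\rfloor}$ converges to $q^\circ$ in $L^1$, in probability. The greedy policy is asymptotically optimal, and*

$$R^*(\alpha)=m_K\int_0^\alpha\big(1-\sqrt{q^\circ(a)}\big)\,da,\qquad\frac{\mathrm{Reg}_d(\text{Thompson})}d\to m_K\int_0^\alpha\big(1-q^\circ(a)\big)\,da.$$

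The ratio of the two regrets lies strictly between 1 and 2. The corollary covers sparse bandits with a spike-and-slab prior of fixed sparsity fraction. For such priors $q^\circ$ can jump [11, 12]. The optimal regret then has a corner, and no policy can bring the jump forward.

### 4.2 Logit versus probit rewards

With binary rewards, an arm that is almost certain to pay reveals little. Whether this justifies exploration depends on the tails of the link. Let $\sigma(u)=1/(1+e^{-u})$ and let $\Phi$ be the Gaussian distribution function.

**Corollary 4.2.** *Let $y\sim\mathrm{Bernoulli}(\mu(u))$.*

1. *Let $\mu(u)=\sigma(\beta u)$, where $\beta>0$ and*
$$\beta m_K\le\exp\big(-\tfrac12\beta^2\max\{1,\mathbb EM_K^2\}\big).$$
*Then the greedy policy is asymptotically optimal for every $\alpha$. For $K=2$ this includes all $\beta\le1$.*
2. *Let $\mu(u)=\Phi(u/\tau)$, with any $\tau>0$. There are $c>0$ and $\alpha_0$ such that the greedy policy has $\liminf_d\mathrm{Reg}_d/d\ge R^*(\alpha)+c$ for all $\alpha\ge\alpha_0$.*

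### 4.3 Effect of saturation

The gap in the probit case may be small. The next example shows that in general no constant factor bounds it.

**Corollary 4.3.** *Suppose $\mathbb Ew_1\ne0$. Let $\mu(u)=\tanh u+u/m_K$ and $y=\mu(u)+G$. There is an absolute constant $C$ such that, for every $\alpha\ge1$,*

$$\lim_{K\to\infty}\liminf_{d\to\infty}\frac{\mathrm{Reg}_d(\text{greedy})}d=(1-|\mathbb Ew_1|)\,\alpha,\qquad\limsup_{K\to\infty}R^*(\alpha)\le C\sqrt\alpha.$$

## 5 Discussion

In the proportional regime, the dynamic programme over posteriors reduces to the deterministic problem of Theorem 3.3. The result is information-theoretic. Our policies need the posterior mean, which is believed to be hard to compute in the hard phases of [11]. The best regret achievable in polynomial time there remains open.

The proof gives no convergence rate. It uses a fixed number of arms, isotropic Gaussian contexts and a known model, and (A3) excludes even channels such as phase retrieval. Finally, (3) is only a sufficient condition, and we do not know the full range of $\beta$ for which the greedy policy is optimal under logistic rewards.

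## References

[1] L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295.

[2] S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.

[3] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

[4] H. Bastani, M. Bayati. Online decision making with high-dimensional covariates. Operations Research, 2020.

[5] Y. Deshpande, A. Montanari. Linear bandits in high dimension and recommendation systems. Allerton, 2012.

[6] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[7] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

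[8] M. Raghavan, A. Slivkins, J. Wortman Vaughan, Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. SIAM J. Comput., 2023.

[9] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.

[10] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. Operations Research, 2018.

[11] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019.

[12] G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans. Inf. Theory, 2019.

[13] J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. Ann. Appl. Probab., 2020.

[14] L. C. Evans. *Partial Differential Equations*. 2nd ed., AMS, 2010.

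[15] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[16] H. S. Seung, M. Opper, H. Sompolinsky. Query by committee. COLT, 1992.

[17] H. Cui, L. Saglietti, L. Zdeborová. Large deviations for the perceptron model and consequences for active learning. arXiv:1912.03927.

[18] G. Kolossov, A. Montanari, P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

[19] H. Cui, Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.

[20] H. Cui, F. Mignacco, F. Mori. Towards optimal selection schedules for online active learning. arXiv:2610.23477.

[21] P. Singhvi, Y. Zou, A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

[22] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, Chapters 7–8. 2nd ed., Springer, 2001.

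## A Informal derivation of the formula

This appendix is motivation only and is not used in the proofs.

Consider an observer who sees the history and also sees $w$ through a Gaussian channel of strength $s$. Let $r$ be the observer's overlap and $q$ the learner's. By the Nishimori identity, the fields of teacher, observer and learner on a fresh context have covariance

$$\begin{pmatrix}1&r&q\\r&r&q\\q&q&q\end{pmatrix}.$$

This is the matrix of [1, Theorem 3.2] with the learner in place of the empirical risk minimiser. The three fields have independent increments. The choice of arm changes the law of the learner's field but should not change the increments, which the learner cannot predict.

One round therefore raises the observer's log-likelihood advantage by $H(q,\chi;r)$. Raising $s$ increases the same quantity, divided by $d$, at rate $r/2$. The normalised advantage $f(a,s)$ should thus solve $\partial_af=H_a(2\partial_sf)$. Hopf's formula for this equation, differentiated at $s=0$, gives (1).

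## B Proof of theorems

### B.1 The scalar channel

Let $D(q,r;z,z')=\mathrm{KL}\big(p_{1-r}(\cdot|z')\,\|\,p_{1-q}(\cdot|z)\big)$.

**Lemma B.1.**

1. *$D$ is continuous and bounded by a polynomial in $|z|,|z'|$.*
2. *For $r\ge q$, $\ H(q,\chi;r)=\mathbb E\,D(q,r;\sqrt q\zeta_\chi,\sqrt q\zeta_\chi+\sqrt{r-q}\,G)$.*
3. *$J$ is nondecreasing in $r$. There is $c_0>0$ such that $c_0\le J(q,\chi;r)\le L$ for all $\chi$ and all $r\ge q$.*

*Proof.* (1) By Jensen's inequality, $\mathbb E\log p(y|z+\sqrt vG)\le\log p_v(y|z)\le\log L$. By (A2), the log-ratio defining $D$ therefore has a polynomially bounded second moment. The densities are continuous in $(z,v)$ pointwise, hence in $L^1(dy)$ by Scheffé's lemma. Truncating the log-ratio at $\pm M$ gives a continuous function that is locally uniformly within $O(1/M)$ of $D$.

(2) Fix $y$ and $z$, and let $B$ be a Brownian motion. The process $N_u=p_{1-u}(y|z+B_{u-q})$, $u\in[q,1]$, is a bounded positive continuous martingale. Itô's formula and localisation give

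$$\mathbb E\Big[N_r\log\frac{N_r}{N_q}-N_r+N_q\Big]=\frac12\,\mathbb E\int_q^r\frac{(\partial_zp_{1-u})^2}{p_{1-u}}(y|z+B_{u-q})\,du.$$

Integrate over $y$ and over $z=\sqrt q\zeta_\chi$.

(3) Convexity of $(a,b)\mapsto a^2/b$ gives $j_{v+h}(z)\le\mathbb Ej_v(z+\sqrt hG)$. This proves monotonicity and the bound $j_v\le L$.

By (A3), $\iota:=j_1(0)=\mathbb E\big[\mathbb E[G|y]^2\big]$ is positive, and $\mathbb Ej_{1-q}(\sqrt qG)\ge\iota$. So $j_{1-q}(\sqrt qG)\ge\iota/2$ with probability at least $\iota/2L$. With probability at least $(\iota/2L)^K$ this holds for all $K$ scores, and hence for the selected one. Take $c_0=(\iota/2)(\iota/2L)^K$. ∎

### B.2 Sample-wise predictions

Let $Y_s=sw+B_s$, where $B$ is an independent $d$-dimensional Brownian motion. The policy never sees $Y$. Let $\mathcal F_{t,s}$ be generated by $\mathcal F_t$ and $Y_{[0,s]}$, and let $\pi_{t,s}$ be the conditional law of $w$ given $\mathcal F_{t,s}$. The policy's action probabilities do not involve $w$, so

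$$\pi_{t,s}(dw')\propto P_w^{\otimes d}(dw')\;e^{w'\cdot Y_s-s|w'|^2/2}\prod_{i<t}p(y_i|w'\cdot x_i).\tag{4}$$

Denote its expectation by $\langle\cdot\rangle_{t,s}$, its mean by $\hat w_{t,s}$ and its covariance by $C_{t,s}$. Put

$$q_{t,s}=\min\{1,|\hat w_{t,s}|^2/d\},\qquad\gamma_{t,s}=\|C_{t,s}\|_F/d,\qquad\hat p_{t,s}(y|x)=\langle p(y|w'\cdot x)\rangle_{t,s}.$$

We write $\mathbb E_x$ for expectation over an independent $x\sim\mathcal N(0,I_d/d)$. Three facts will be used repeatedly.

**(F1)** A posterior sample $w'$ has the prior as its marginal law. Hence $|w'|^2/d\to1$ in every $L^p$, $p<\infty$. By Jensen's inequality, $|\hat w_{t,s}|^2/d$ and $\gamma_{t,s}$ have bounded moments, and $|\hat w_{t,s}|^2/d-q_{t,s}\to0$ in $L^1$. All of this is uniform in $t$, $s$ and the policy.

**(F2)** Given $(\mathcal F_t,w,Y)$, the chosen context $x_t$ has an $\mathcal F_t$-measurable density $\kappa_t\le K$ with respect to $\mathcal N(0,I_d/d)$.

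**(F3)** By the filtering equations [22], $W_s=Y_s-\int_0^s\hat w_{t,u}\,du$ is an $(\mathcal F_{t,s})_s$-Brownian motion, $d\hat w_{t,s}=C_{t,s}\,dW_s$, and

$$\log\big\langle e^{w'\cdot Y_s-s|w'|^2/2}\big\rangle_{t,0}=\int_0^s\hat w_{t,u}\cdot dW_u+\frac12\int_0^s|\hat w_{t,u}|^2\,du.$$

**Lemma B.2 (Decoupling under any policy).** *For every $t$, $\int_0^\infty\mathbb E\gamma_{t,s}^2\,ds\le1/d$. Moreover, $T^{-1}\sum_{t<T}\mathbb E\gamma_{t,0}\to0$.*

*Proof.* The first claim follows from (F3), Itô's isometry and $\mathbb E|\hat w_{t,s}|^2\le d$.

For the second, work at $s=0$ and write $\bar w=w'-\hat w_t$. Let $h(y)$ be the sign of $\mathbb E[G|y]$, and set

$$\bar h(u)=\int h(y)p(y|u)\,dy,\qquad h_1(\rho)=\mathbb E[G\bar h(\rho G)].$$

The function $h_1$ is bounded and continuous, and $h_1(1)>0$ by (A3). Put $V(x)=\langle\bar w\,\bar h(w'\cdot x)\rangle$ and $X(x)=|V(x)|^2/d$. Then $X\le\operatorname{tr}C_{t,0}/d$. Since $V(x_t)=\mathbb E[(\hat w_{t+1}-\hat w_t)h(y_t)\mid\mathcal F_t,x_t]$, Cauchy–Schwarz and orthogonality of martingale increments give

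$$\sum_t\mathbb EX(x_t)\le\frac1d\sum_t\mathbb E|\hat w_{t+1}-\hat w_t|^2\le1.\tag{5}$$

Let $\rho=|w'|/\sqrt d$. The vector $\mathbb E_x[\sqrt d\,x\,\bar h(w'\cdot x)]$ equals $h_1(\rho)w'/|w'|$, or zero if $w'=0$. Its distance from $h_1(1)w'/\sqrt d$ is $\eta=|h_1(\rho)-h_1(1)\rho|$, and $\mathbb E\eta^2\to0$ by (F1). Bessel's inequality for the orthonormal functions $\sqrt d\,x_1,\dots,\sqrt d\,x_d$ of $x$ gives

$$\sqrt{\mathbb E_xX}\ \ge\ h_1(1)\,\gamma_{t,0}-\sqrt{\langle\eta^2\rangle\operatorname{tr}C_{t,0}/d}.$$

Fix $\varepsilon>0$ and put $c=h_1(1)^2\varepsilon^2/8$. Let $E_t$ be the event that $\gamma_{t,0}\ge\varepsilon$, $\operatorname{tr}C_{t,0}\le2d$ and $\langle\eta^2\rangle\le c$. On $E_t$ we have $\mathbb E_xX\ge2c$ and $X\le2$, so $X(x)\ge c$ with probability at least $c/2$.

With probability at least $(c/2)^K$ this holds for all $K$ contexts, whichever the policy chooses. By (5), $\sum_t\mathbb P(E_t)\le c^{-1}(2/c)^K$. The last two conditions in $E_t$ hold with probability $1-o(1)$, uniformly in $t$, by (F1). Hence $T^{-1}\sum_t\mathbb P(\gamma_{t,0}\ge\varepsilon)\to0$, and the moment bound in (F1) finishes the proof. ∎

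Call a sequence of choices of $(d,\text{policy},t,s)$ *regular* if $d\to\infty$ and $\mathbb E\gamma_{t,0}+\mathbb E\gamma_{t,s}\to0$. Suppose a bounded deterministic quantity tends to zero along every regular sequence. By Lemma B.2, its average over $t<T$ then tends to zero at $s=0$, and so does its average over $t<T$ and $s\in[0,S]$, for any fixed $S$.

**Lemma B.3.** *Along a regular sequence, the bounded-Lipschitz distance between the law of $w'\cdot x_t$ under $\pi_{t,s}$ and $\mathcal N(\hat w_{t,s}\cdot x_t,1-q_{t,s})$ tends to zero in probability. Consequently,*

$$\mathbb E\int\big|\hat p_{t,s}(y|x_t)-p_{1-q_{t,s}}(y|\hat w_{t,s}\cdot x_t)\big|\,dy\to0.\tag{6}$$

*Proof.* Drop the indices and put $v=1-q$. For independent centred posterior samples $\bar w,\bar w'$,

$$\langle(\bar w\cdot\bar w'/d)^2\rangle=\gamma^2,\qquad\langle(\bar w\cdot\hat w/d)^2\rangle\le\gamma|\hat w|^2/d.$$

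With (F1), this gives $\bar w\cdot\bar w'/d\to0$ and $|\bar w|^2/d-v\to0$ in probability. For each real $\theta$,

$$\mathbb E_x\big|\langle e^{i\theta\bar w\cdot x}\rangle-e^{-\theta^2v/2}\big|^2=\big\langle e^{-\theta^2|\bar w-\bar w'|^2/2d}\big\rangle-2e^{-\theta^2v/2}\big\langle e^{-\theta^2|\bar w|^2/2d}\big\rangle+e^{-\theta^2v},$$

which tends to zero in mean. Integrate over $\theta$ against a Gaussian weight. Lévy's continuity theorem, applied along subsequences on which $v$ converges, gives the first claim for an independent $x$. Fact (F2) transfers it to $x_t$.

By (A2), $\|p(\cdot|u)-p(\cdot|u')\|_{L^1}\le\min\{2,\sqrt L|u-u'|\}$. Kantorovich duality for this bounded metric gives (6). ∎

**Proof of Lemma 3.1 and Theorem 3.2(1).** Lemma 3.1 is the average of (6) at $s=0$. Since $\mu$ is Lipschitz and second moments are bounded, Lemma B.3 also gives $\mathbb E\mu(w\cdot x_t)-\mathbb E\mu_{1-q_t}(\sqrt{q_t}\,\zeta_{t,A_t})\to0$ on average over $t$. Given $w$, the variables $w\cdot x_{t,k}$ are i.i.d. $\mathcal N(0,|w|^2/d)$. So the expected best reward tends to $\mathbb E\max_k\mu(G_k)$. ∎

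### B.3 Joint law of the learner and the observer

Let $\ell_{t,s}=\log\hat p_{t,s}(y_t|x_t)-\log\hat p_{t,0}(y_t|x_t)$.

**Lemma B.4.** *The variables $\ell_{t,s}$ are uniformly bounded in $L^2$. Along a regular sequence,*

$$\mathbb E\,\big|\mathbb E[\ell_{t,s}|\mathcal F_{t,s}]-H(q_t,\chi_t;q_{t,s})\big|\to0.$$

*Proof.* Write $q=q_t$, $r=q_{t,s}$, $z=\hat w_t\cdot x_t$ and $z'=\hat w_{t,s}\cdot x_t$.

*Step 1: Gaussian predictions.* Each density below is a mixture of the densities $p(\cdot|u)$. As in Lemma B.1(1), Jensen's inequality, (A2), (F1) and (F2) bound its logarithm in $L^2$, when $y$ is drawn from any of these mixtures.

If $y$ has density $f$ and $\|f-f'\|_{L^1}\le\varepsilon$, then $|f'(y)/f(y)-1|\le\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. Applying this to (6), at $s$ and at $0$, gives

$$\ell_{t,s}-\log\frac{p_{1-r}(y_t|z')}{p_{1-q}(y_t|z)}\to0$$

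in probability, and hence in $L^1$. Given $(\mathcal F_{t,s},x_t)$, the observation $y_t$ has density $\hat p_{t,s}$. By (6) and Cauchy–Schwarz we may replace that density by $p_{1-r}(\cdot|z')$. Therefore

$$\mathbb E[\ell_{t,s}|\mathcal F_{t,s}]=\mathbb E_x\big[\kappa_t(x)\,D(q,r;\hat w_t\cdot x,\hat w_{t,s}\cdot x)\big]+o_{L^1}(1).\tag{7}$$

*Step 2: the Nishimori covariance.* Let $U=\hat w_{t,s}-\hat w_t$. Given $\mathcal F_t$, it has mean zero and covariance at most $C_{t,0}$. In particular, $\mathbb E(e_t\cdot U)^2/d\le\mathbb E\gamma_{t,0}\to0$. Its component $U_\perp$ orthogonal to $e_t$ satisfies

$$|U_\perp|^2/d=\big(|\hat w_{t,s}|^2-(|\hat w_t|+e_t\cdot U)^2\big)/d=r-q+o_{\mathbb P}(1).$$

Let $n=U_\perp/|U_\perp|$, or any unit vector orthogonal to $e_t$ if $U_\perp=0$. Put $\zeta=\sqrt d\,e_t\cdot x$ and $g=\sqrt d\,n\cdot x$. By Lemma B.1(1), we may replace $D$ in (7) by

$$F(\zeta,g)=D\big(q,\max\{q,r\};\sqrt q\,\zeta,\ \sqrt q\,\zeta+\sqrt{(r-q)_+}\,g\big).$$

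*Step 3: the policy cannot select on $g$.* In the Gaussian space $L^2$ of functions of $x$, define the orthogonal projection

$$\Pi_n\kappa=\mathbb E_x[\kappa|\zeta,g]-\mathbb E_x[\kappa|\zeta].$$

The function $\mathbb E_x[\kappa_t|\zeta]$ is the density of the selected score with respect to $\mathcal N(0,1)$. Lemma B.1(2) therefore gives

$$\mathbb E_x[\kappa_tF]=H(q,\chi_t;r)+\mathbb E_x[F\,\Pi_n\kappa_t].\tag{8}$$

Let $(U',n')$ be an independent copy of $(U,n)$ given $\mathcal F_t$. Gebelein's inequality says that centred functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value. Applied conditionally on $\zeta$, it gives

$$\mathbb E_x[\Pi_n\kappa_t\,\Pi_{n'}\kappa_t]\le|n\cdot n'|\,\|\kappa_t\|^2.$$

Also $\|\kappa_t\|^2\le K$ and $\mathbb E[|U_\perp\cdot U'_\perp|\mid\mathcal F_t]\le d\gamma_{t,0}$. Let $I$ be the indicator of $\{|U_\perp|^2\ge\varepsilon d\}$. By Cauchy–Schwarz,

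$$\mathbb E\big[I\,\|\Pi_n\kappa_t\|^2\,\big|\,\mathcal F_t\big]=\mathbb E_x\big[\kappa_t\;\mathbb E[I\,\Pi_n\kappa_t|\mathcal F_t]\big]\le K\sqrt{\gamma_{t,0}/\varepsilon}.$$

The norm $\|F\|$ is bounded, so the last term of (8) tends to zero in mean on $\{I=1\}$. On $\{I=0\}$ we have $r-q\le\varepsilon+o_{\mathbb P}(1)$. Since $D(q,q;z,z)=0$, the norm $\|F\|$ tends to zero with $(r-q)_+$, uniformly in $q$. Letting $\varepsilon\to0$ completes the proof. ∎

The same covariance bound makes the observer's overlap almost monotone. For $s<s'$, put $U=\hat w_{t,s'}-\hat w_{t,s}$. Then $|\hat w_{t,s'}|^2\ge|\hat w_{t,s}|^2+2U\cdot\hat w_{t,s}$, and $\mathbb E[(U\cdot\hat w_{t,s})^2|\mathcal F_{t,s}]\le d\gamma_{t,s}|\hat w_{t,s}|^2$. Hence

$$\mathbb E(q_{t,s}-q_{t,s'})_+\le2\sqrt{\mathbb E\gamma_{t,s}}.\tag{9}$$

### B.4 Proof of Theorem 3.2(2)

Write $(q_d,\chi_d)$ for the trajectory and $Q_d(a,s)=q_{\lfloor ad\rfloor,s}$. Define

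$$F_d^{(1)}(a,s)=\frac12\int_0^sQ_d(a,u)\,du,\qquad F_d^{(2)}(a,s)=\psi(s)+\int_0^aH\big(q_d(b),\chi_{d,b};Q_d(b,s)\big)\,db.$$

*Step 1: two expressions for one free energy.* Let $f_t(s)=d^{-1}\log\langle e^{w'\cdot Y_s-s|w'|^2/2}\rangle_{t,0}$. After division by $d$, the stochastic integral in (F3) has second moment at most $s/d$. With (F1), this shows that $f_{\lfloor ad\rfloor}(s)-F^{(1)}_d(a,s)\to0$ in mean, uniformly for $a\le\alpha$ and $s\le S$.

On the other hand, (4) gives $f_{t+1}(s)-f_t(s)=\ell_{t,s}/d$. The initial value $f_0(s)$ is an average of $d$ i.i.d. terms, which by (F3) have mean $\psi(s)$ and variance bounded for $s\le S$. The sum of the martingale differences $(\ell_{t,s}-\mathbb E[\ell_{t,s}|\mathcal F_{t,s}])/d$ is $O(d^{-1/2})$ in $L^2$. By Lemma B.4, $f_{\lfloor ad\rfloor}(s)-F_d^{(2)}(a,s)\to0$ in $L^1(\mathbb P\otimes da\,ds)$ on $[0,\alpha]\times[0,S]$.

Together with (9) and Lemma B.2, this shows that the following integrals, over $a\le\alpha$ and $s,s'\le S$, tend to zero in mean:

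$$\iint\big|F_d^{(1)}-F_d^{(2)}\big|,\qquad\iiint_{s<s'}\big(Q_d(a,s)-Q_d(a,s')\big)_+,\qquad\iint\big(q_d(a)-Q_d(a,s)\big)_+.\tag{10}$$

Any subsequence has a further one along which they tend to zero almost surely, for all integers $S$. Fix such an outcome. The rest of the proof is deterministic: from any further subsequence, we extract one converging to a self-consistent plan.

*Step 2: compactness.* The function $F_d^{(1)}$ is nondecreasing and $\frac12$-Lipschitz in $s$. The function $F_d^{(2)}$ is nondecreasing and $\frac L2$-Lipschitz in $a$. By (10) and the Kolmogorov–Riesz theorem, both converge in $L^1_{\rm loc}$ along a subsequence to one function $f$. This function has a version that is Lipschitz and nondecreasing in both variables, with $0\le f\le s/2$ and $f(0,\cdot)=\psi$.

Fix $\varepsilon>0$. By the second integral in (10), up to errors vanishing in $L^1_{\rm loc}$, for $s>\varepsilon$,

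$$\frac2\varepsilon\big[F_d^{(1)}(a,s)-F_d^{(1)}(a,s-\varepsilon)\big]\le Q_d(a,s)\le\frac2\varepsilon\big[F_d^{(1)}(a,s+\varepsilon)-F_d^{(1)}(a,s)\big].$$

Letting $d\to\infty$ and then $\varepsilon\to0$ gives $Q_d\to2\partial_sf$ in $L^1_{\rm loc}$. The same integral shows that $f(a,\cdot)$ is convex for almost every $a$, hence for every $a$ by continuity. Define

$$q(a)=\lim_{\varepsilon\downarrow0}2f(a,\varepsilon)/\varepsilon.$$

This function is nondecreasing in $a$.

Lemma B.1(3) gives $H(q,\chi;r)\ge c_0(r-q)_+/2$. With the third integral in (10), we obtain

$$\int_0^\alpha\Big|q_d(a)-\frac2\varepsilon F_d^{(1)}(a,\varepsilon)\Big|\,da\le o(1)+\frac2{c_0\varepsilon}\int_0^\varepsilon F_d^{(2)}(\alpha,s)\,ds\le o(1)+\frac\varepsilon{c_0}.$$

Here the Lipschitz bounds give $L^1$ convergence of $F_d^{(2)}$ on the line $a=\alpha$, and of $F_d^{(1)}$ on the line $s=\varepsilon$. It follows that $q_d\to q$ in $L^1$. Families of rules form a bounded closed convex subset of $L^2$, so we may also assume that $\chi_d\to\chi$ weakly.

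*Step 3: the limiting equation.* By Lemma B.1, $H(q,\chi;r)$ is the integral of $\chi$ against a bounded function of the scores that is continuous in $(q,r)$. Strong convergence of $(q_d,Q_d)$ and weak convergence of $\chi_d$ therefore allow us to pass to the limit in $F_d^{(2)}$:

$$\partial_af=H_a(2\partial_sf)\quad\text{a.e.},\qquad f(0,\cdot)=\psi.\tag{11}$$

*Step 4: Hopf's formula.* Let

$$\hat f(a,s)=\max_{r\in[0,1]}\{sr/2+\mathcal P_a(r)\}.$$

The maximum exists because $\mathcal P_a$ is upper semicontinuous and $\mathcal P_a(0)=0$. The function $\hat f$ is Lipschitz and convex in $s$, and $\hat f(0,\cdot)=\psi$ by convex duality.

Since $H_b$ is uniformly Lipschitz, almost every $a$ is a Lebesgue point of $b\mapsto H_b(r)$ for all $r$ simultaneously. Take such an $a$, an interior point $(a,s)$ where $\hat f$ is differentiable, and a maximiser $r$ there. The function $(a',s')\mapsto s'r/2+\mathcal P_{a'}(r)$ touches $\hat f$ from below at that point. Hence $2\partial_s\hat f=r$ and $\partial_a\hat f=H_a(r)$, so $\hat f$ also solves (11).

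Put $g=|f-\hat f|$. Then $\partial_ag=\lambda\,\partial_sg$ almost everywhere, where

$$\lambda(a,s)=\int_0^1J_a\big(2\theta\,\partial_sf+2(1-\theta)\,\partial_s\hat f\big)\,d\theta\in[0,L],$$

with right derivatives in $s$. Both solutions are convex in $s$ and $J_a$ is nondecreasing, so $\lambda$ is nondecreasing in $s$. Each nonempty superlevel set of $\lambda(a,\cdot)$ in $[0,R]$ is thus an interval ending at $R$. Integrating over the levels gives $\int_0^R\lambda\,\partial_sg\,ds\le Lg(a,R)$. For $S>L\alpha$ it follows that

$$\frac d{da}\int_0^{S-La}g(a,s)\,ds\le0\quad\text{for almost every }a.$$

Since $g(0,\cdot)=0$, we conclude that $f=\hat f$. The right derivative of $\hat f(a,\cdot)$ at zero is half the largest maximiser of $\mathcal P_a$. This is (1). ∎

### B.5 Proof of Theorem 3.3

Limit plans are feasible, so Theorem 3.2 gives $\liminf_d\mathrm{Reg}_d/d\ge R^*(\alpha)$ for every sequence of policies. The upper bound uses two lemmas.

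The first says that a learner who is ahead of a plan can imitate it. For $\rho\in[0,1]$, let $\chi^{(\rho)}$ be the rule that applies $\chi$ to the noisy scores $\zeta_k'=\sqrt\rho\,\zeta_k+\sqrt{1-\rho}\,G_k$.

**Lemma B.5 (Imitation).** *Let $q\le\tilde q$ and $\rho=q/\tilde q$, with $\rho=0$ if $q=0$. Then*

$$\Delta(\tilde q,\chi^{(\rho)})=\Delta(q,\chi),\qquad J(\tilde q,\chi^{(\rho)};r)=J(q,\chi;r)\quad\text{for }r\ge\tilde q.$$

*Proof.* The noisy scores are i.i.d. standard Gaussians, and $\zeta_k=\sqrt\rho\,\zeta'_k+\sqrt{1-\rho}\,G'_k$ with i.i.d. standard Gaussians $G'_k$ independent of $\zeta'$. So $\sqrt{\tilde q}$ times the selected score has the law of $\sqrt q\,\zeta_\chi+\sqrt{\tilde q-q}\,G$. Substitute this in the definitions. ∎

The second says that a head start is never lost.

**Lemma B.6 (Comparison).** *Let $(q,\chi)$ be feasible and $(\tilde q,\tilde\chi)$ self-consistent. Let $\theta:[0,\alpha']\to[0,\alpha]$ be nondecreasing and Lipschitz, with $\alpha'\le\alpha$ and $\theta(0)>0$. Suppose that, for almost every $b$ with $\tilde q(\theta(b))\ge q(b)$,*

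$$\theta'(b)\,\tilde J_{\theta(b)}(r)\ge J_b(r)\qquad\text{for all }r\ge\tilde q(\theta(b)).$$

*Then $\tilde q(\theta(a))\ge q(a)$ for all $a\le\alpha'$.*

*Proof.* Let $\eta=c_0\theta(0)/L$. We show that if the conclusion holds on $[0,a_0)$, then it holds at every $a\in[a_0,a_0+\eta]$ with $a\le\alpha'$. The lemma follows by induction from $a_0=0$.

Suppose instead that $r_0:=\tilde q(\theta(a))<q(a)$. Every $r\ge r_0$ is at least $\tilde q(u)$ for all $u\le\theta(a)$. Lemma B.1(3) and a change of variables give

$$\int_0^{\theta(a)}\tilde J_u(r)\,du\ge c_0\theta(0)+\int_0^{a_0}J_b(r)\,db\ge\int_0^aJ_b(r)\,db.$$

Integrating over $r\in[r_0,q(a)]$ and using (2),

$$\tilde{\mathcal P}_{\theta(a)}(q(a))-\tilde{\mathcal P}_{\theta(a)}(r_0)\ge\mathcal P_a(q(a))-\mathcal P_a(r_0)\ge0.$$

This contradicts the fact that $r_0$ is the largest maximiser of $\tilde{\mathcal P}_{\theta(a)}$. ∎

Now fix a feasible plan $(q,\chi)$ and $\delta\in(0,\alpha)$, and consider the following policy.

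1. While $t<\delta d$, play arm 1.
2. In each later round, draw $b$ uniformly from $[t/d-\delta,(t+1)/d-\delta)$.
3. Set $\rho=0$ if $q(b)=0$, and $\rho=q(b)/\max\{q(b),q_t\}$ otherwise.
4. Apply the rule $\chi_b^{(\rho)}$ to the scores.

Let $(\tilde q,\tilde\chi)$ be a limit plan of this policy. For each $b$, the number $\rho$ is continuous in $q_t$, and $\rho\mapsto\chi_b^{(\rho)}$ is continuous in $L^2$. Averaging over cells of length $1/d$ preserves strong $L^2$ limits. Hence, for almost every $b$, $\tilde\chi_{\delta+b}=\chi_b^{(\rho)}$ with $\rho$ computed from $\tilde q(\delta+b)$.

By Lemma B.5, the hypothesis of Lemma B.6 holds with $\theta(b)=\delta+b$. Thus $\tilde q(\delta+b)\ge q(b)$ for all $b\le\alpha-\delta$. Lemma B.5 then gives $\tilde\Delta_{\delta+b}=\Delta_b$ almost everywhere. So every limit plan costs at most $\mathcal R(q,\chi)+\delta\sup\Delta$. Apply Theorem 3.2, let $\delta\to0$, and take the infimum over feasible plans. ∎

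### B.6 Proof of Theorem 3.4

Write $\Delta^{\rm g}(q)=\Delta(q,\chi^{\rm g})$. Since $\mu$ is nondecreasing, the greedy rule minimises $\Delta(q,\cdot)$. By Lemma B.5, $\Delta^{\rm g}$ is then nonincreasing.

Let $\tilde q$ be the overlap of a limit plan of the greedy policy, and let $(q,\chi)$ be any feasible plan. Define

$$\tilde\Gamma(a)=\int_0^a\Delta^{\rm g}(\tilde q(b))\,db,\qquad\Gamma(a)=\int_0^a\Delta_b\,db.$$

It suffices to prove $\tilde\Gamma(\alpha)\le\Gamma(\alpha)$. Suppose instead that $\delta+\Gamma(\alpha)<\tilde\Gamma(\alpha)$ for some $\delta>0$.

The function $\tilde\Gamma$ is concave and nondecreasing, so it has a Lipschitz inverse on $[0,\delta+\Gamma(\alpha)]$. Put $\theta(a)=\tilde\Gamma^{-1}(\delta+\Gamma(a))$. Then $\theta(0)>0$, $\theta(\alpha)<\alpha$, and almost everywhere

$$\theta'(b)=\Delta_b\big/\Delta^{\rm g}\big(\tilde q(\theta(b))\big).$$

Whenever $\tilde q(\theta(b))\ge q(b)$, Lemma B.5 provides a rule at overlap $\tilde q(\theta(b))$ with regret rate $\Delta_b$ and information rate $J_b$. Applying (3) to this rule verifies the hypothesis of Lemma B.6. Minimality of the greedy rule also gives $\theta'(b)\ge1$ at such $b$.

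By Lemma B.6, $\tilde q(\theta(b))\ge q(b)$ for every $b$. Hence $\theta(\alpha)>\alpha$, a contradiction. ∎

## C Proofs for the linear, logit and probit models

We write $J^{\rm g}(q;r)=J(q,\chi^{\rm g};r)$.

**Lemma C.1.** *Consider a self-consistent plan and $a>0$. If $c\le J_b(r)\le C$ for all $b\le a$ and $r\ge q(b)$, then $\omega(ca)\le q(a)\le\omega(Ca)$.*

*Proof.* By convex duality, $\omega(s)$ maximises $sr/2-\psi^*(r)$. It is the only maximiser when $s>0$, because $\psi$ is differentiable. If $q(a)<\omega(ca)$, then $\mathcal P_a(\omega(ca))\ge\mathcal P_a(q(a))$, contradicting (1). If $q(a)>\omega(Ca)$, then $\mathcal P_a(q(a))\ge\mathcal P_a(\omega(Ca))$ makes $q(a)$ a second maximiser of $Car/2-\psi^*(r)$. ∎

### C.1 Proof of Corollary 4.1

Here $j_v=1/(\tau^2+v)$. So $J$ does not depend on the rule, and (3) holds.

Let $\Psi(r)=-\frac12\log(\tau^2+1-r)$, so that $H_b(r)=(\Psi(r)-\Psi(q(b)))_+$. For a self-consistent plan,

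$$\mathcal P_a(r)\ge a\Psi(r)-\psi^*(r)-\int_0^a\Psi(q(b))\,db,$$

with equality for $r\ge q(a)$. Hence $q(a)$ is also the largest maximiser of $a\Psi-\psi^*$, that is, $q=q^\circ$. Since $\Delta^{\rm g}(q)=m_K(1-\sqrt q)$, Theorems 3.2 and 3.4 give the formula for $R^*$.

For Thompson sampling with posterior sample $w'\ne0$, we have $\mathbb E[x_t|\mathcal F_t,w']=m_Kw'/(|w'|\sqrt d)$. By (F1), its expected reward is $m_K\mathbb E[\hat w_t\cdot w']/d+o(1)=m_K\mathbb Eq_t+o(1)$. Summing over $t$ gives the second formula. ∎

### C.2 Proof of Corollary 4.2

**Logit rewards.** We first show that $j_v+\beta^2\mu_v$ is nondecreasing. Let $U\sim\mathcal N(z,v)$ and $P=\sigma(\beta U)$, so that $\mu_v=\mathbb EP$. Define

$$\theta=\frac{\mathbb E[P(1-P)]}{\mu_v(1-\mu_v)}\in(0,1],\qquad n=\mathbb E[2P-1],\qquad c=\frac{\mathbb E[P(1-P)(2P-1)]}{\mathbb E[P(1-P)]}.$$

Differentiating $j_v=(\mu_v')^2/(\mu_v(1-\mu_v))$ gives

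$$j_v'/\mu_v'=\beta^2(\theta^2n-2\theta c).$$

Suppose $z\ge0$ and $v>0$. The conditional mean of $2P-1$ given $|U|=u$ is $\tanh(\beta u/2)\tanh(zu/v)$, which is nonnegative and nondecreasing in $u$. The weight $P(1-P)$ is a decreasing function of $|U|$. Chebyshev's association inequality gives $0\le c\le n$, which also holds for $v=0$. Thus $\theta^2n-2\theta c\ge-n(2\theta-\theta^2)\ge-1$.

For $z\le0$, symmetry gives $c\le0$, so the same expression is at least $\theta^2n\ge-1$. This proves the monotonicity.

The greedy rule therefore maximises $J-\beta^2\Delta$:

$$J(q,\chi;r)\le J^{\rm g}(q;r)+\beta^2\big(\Delta(q,\chi)-\Delta^{\rm g}(q)\big).$$

Multiplying by $\Delta^{\rm g}(q)$ shows that (3) holds as soon as $\beta^2\Delta^{\rm g}\le J^{\rm g}$.

Comparison with the rule that always plays arm 1 gives $\Delta^{\rm g}\le\beta m_K/4$. For the lower bound on $J^{\rm g}$, use $j_v\ge4(\mu_v')^2$ and $\sigma'(u)\ge\frac14e^{-u^2/4}$. With $Z=\sqrt qM_K+\sqrt{1-q}\,G$, Jensen's inequality gives

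$$J^{\rm g}\ge4\beta^2\big(\mathbb E\sigma'(\beta Z)\big)^2\ge\frac{\beta^2}4e^{-\beta^2\mathbb EZ^2/2},\qquad\mathbb EZ^2\le\max\{1,\mathbb EM_K^2\}.$$

The stated condition thus implies (3), and Theorem 3.4 applies. For $K=2$ we have $\mathbb EM_2^2=1$ and $m_2=\pi^{-1/2}<e^{-1/2}$.

**Probit rewards.** Take $\alpha\ge2$ and a limit plan of the greedy policy. We construct a cheaper feasible plan.

By Lemma C.1, for $a\in[1,2]$ the overlap lies in $I=[\omega(c_0),\omega(2L)]\subset(0,1)$. The function $\Delta^{\rm g}$ is continuous, positive on $[0,1)$ and zero at $1$. Put $\Delta_0=\min_I\Delta^{\rm g}>0$ and $\Lambda=2L/\Delta_0$. Since $q(\alpha)\ge\omega(c_0\alpha)\to1$, there is $\alpha_0$, independent of the plan, such that $\Delta^{\rm g}(q(\alpha))\le\Delta_0/4$ for $\alpha\ge\alpha_0$.

Here $\mu_v(z)=\Phi(z/\sqrt{\tau^2+v})$. The Gaussian hazard rate diverges, so $j_v(z)/(1-\mu_v(z))\to\infty$ as $z\to\infty$, uniformly in $v\in[0,1]$. Choose $M$ such that this ratio is at least $2\Lambda$ for $z\ge M$.

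The function $j_0$ is bounded and vanishes at infinity. We can therefore choose $M'>M+1$ such that, for all $v$,

$$\mathbb Ej_0(z'+\sqrt vG)\le\Lambda(1-\mu_v(z))\qquad\text{for }z'\ge M',\ z\in[M,M+1].$$

Let $\chi^q$ be the rule that is greedy except on the event

$$E=\big\{\sqrt q\,\zeta_1\in[M,M+1],\ \ \sqrt q\max_k\zeta_k\ge M'\big\},$$

on which it plays arm 1. Its extra regret $\delta(q)=\Delta(q,\chi^q)-\Delta^{\rm g}(q)$ is bounded below on $I$ by a positive constant. It is at most $\mathbb E[(1-\mu_{1-q}(\sqrt q\zeta_1))\mathbf 1_E]$.

The proof of Lemma B.1(3) shows that

$$j_{1-q}(z)\le\mathbb Ej_{1-r}(z+\sqrt{r-q}\,G)\le\mathbb Ej_0(z+\sqrt{1-q}\,G).$$

Use the lower bound for arm 1 and the upper bound for the greedy arm. With $\eta(q)=2\delta(q)/\Delta_0$, we obtain for all $r\ge q$

$$J(q,\chi^q;r)\ge J^{\rm g}(q;r)+\Lambda\delta(q)\ge(1+\eta(q))\,J^{\rm g}(q;r).$$

Now modify the plan. Traverse the old time interval $[1,2]$ at speed $1+\eta(q(a))$, using the rules $\chi^{q(a)}$. Spend the saved time at the end, playing greedily at the constant overlap $q(\alpha)$. At corresponding times, the accumulated information $\int J_b(r)\,db$ is at least its old value for every $r$. So the new plan is feasible.

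Per unit of old time in $[1,2]$, the cost decreases by

$$\Delta^{\rm g}(q)-\frac{\Delta^{\rm g}(q)+\delta}{1+\eta}-\frac\eta{1+\eta}\Delta^{\rm g}(q(\alpha))\ \ge\ \frac\eta{1+\eta}\cdot\frac{\Delta_0}4.$$

This is at least some $c>0$ that depends neither on the plan nor on $\alpha\ge\alpha_0$. Every limit plan of the greedy policy therefore costs at least $R^*(\alpha)+c$. ∎

### C.3 Proof of Corollary 4.3

Let $q_*=\omega(0)=(\mathbb Ew_1)^2\in(0,1)$. By Lemma C.1, every limit plan has $q(a)\ge q_*$ for $a>0$. Here $j_0=(\mu')^2$. As $K\to\infty$, uniformly for $q_*\le q\le r\le1$,

$$\Delta^{\rm g}(q)\to1-\sqrt q,\qquad J^{\rm g}(q;r)\le\mathbb E\,\mu'\big(\sqrt qM_K+\sqrt{1-q}\,G\big)^2\to0.$$

By Lemma C.1, the greedy overlap tends to $q_*$ uniformly on $(0,\alpha]$ and over limit plans. This proves the first claim.

For the second, play arm 1 for $\sqrt\alpha\,d$ rounds and play greedily afterwards. In the first phase the regret rate is at most 2, and the information rate is at least

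$$j_1(0)\ge\frac{\operatorname{Cov}(G,y)^2}{\operatorname{Var}y}\ge c,\qquad y\sim p(\cdot|G),$$

where $c>0$ is an absolute constant because $m_K\ge\pi^{-1/2}$. By Lemma C.1, the overlap in the second phase is at least $\omega(c\sqrt\alpha)\ge1-1/(c\sqrt\alpha)$. Every limit plan of this policy thus costs at most $2\sqrt\alpha+\sqrt\alpha/c+o_K(1)$. Limit plans are feasible, so the same bound holds for $R^*(\alpha)$. ∎
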